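# A SHORT ANALYSIS OF THE ε-RELAXATION AND AUCTION METHODS FOR SEPARABLE CONVEX COST NETWORK FLOW PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bertsekas, Polymenakos, and Tseng showed that the ε-relaxation method and the auction/sequential shortest path method terminate with a near optimal solution of the separable convex cost network flow problem, and they bounded the running time. We give a short, self-contained proof under their assumptions: the arc costs have real-valued conjugates, and some feasible flow has a subgradient on every arc. The proof rests on one observation. If the sorted price changes have a wide gap, then the flow across the corresponding cut agrees with a feasible reference flow. This bounds the prices in both methods, and it also shows that the duality gap is $O(\epsilon)$. No flow decomposition or shortest path theory is needed.

## 1. INTRODUCTION

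Let $(\mathcal N,\mathcal A)$ be a directed graph with $N$ nodes and $A$ arcs, at most one of them from any node to any other. We exclude loops, which can be optimized separately, and isolated nodes. Thus $N/2\le A\le N^2$. Given supplies $s_i$ and closed proper convex functions $f_{ij}:\Re\to(-\infty,\infty]$, the problem is

$$\text{minimize}\quad f(x)=\sum_{(i,j)\in\mathcal A}f_{ij}(x_{ij})\qquad\text{subject to}\quad g_i=0,\quad\forall\ i\in\mathcal N,\tag{P}$$

where

$$g_i=s_i+\sum_{\{j\mid(j,i)\in\mathcal A\}}x_{ji}-\sum_{\{j\mid(i,j)\in\mathcal A\}}x_{ij}$$

is the *surplus* of $i$. A node is a *source* if $g_i>0$ and a *sink* if $g_i<0$. A flow vector is *feasible* if its cost is finite and all surpluses vanish. The dual problem, over *price vectors* $p$, is

$$\text{minimize}\quad q(p)=\sum_{(i,j)\in\mathcal A}q_{ij}(p_i-p_j)-\sum_{i\in\mathcal N}s_ip_i,\tag{D}$$

where $q_{ij}(t)=\sup_y\{ty-f_{ij}(y)\}$. Superscripts $-$ and $+$ denote left and right derivatives. Throughout we make the two assumptions of [BPT98]:

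**(A1)** Some feasible $\bar x$ has $f_{ij}^-(\bar x_{ij})<\infty$ and $f_{ij}^+(\bar x_{ij})>-\infty$ on every arc.

**(A2)** Every $q_{ij}$ is real-valued.

A pair $(x,p)$ satisfies *ε-complementary slackness* (ε-CS) if $f(x)<\infty$ and

$$f_{ij}^-(x_{ij})-\epsilon\le p_i-p_j\le f_{ij}^+(x_{ij})+\epsilon,\qquad\forall\ (i,j)\in\mathcal A.$$

For $\epsilon=0$ we write CS.

The ε-relaxation method [Ber86] and the auction/sequential shortest path (ASSP) method [Ber92] maintain ε-CS while driving the surpluses to zero. They were designed for linear costs, for which the complexity analysis is in [BeE88] and [GoT90]. The extension to convex costs is due to Bertsekas, Polymenakos, and Tseng [Pol95], [BPT97], [BPT98]; a textbook account is [Ber98, Ch. 9]. Asymptotically faster algorithms now exist for linear costs (e.g., [HJS26]), but our subject is the analysis of these two methods. We prove the following result of [BPT98], with the algorithmic terms defined in Sections 2–4.

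**Main Result:** Assume (A1) and (A2), and let $\epsilon>0$. Start from a pair that satisfies ε-CS and has an acyclic admissible graph. Suppose that its price vector $p^0$ satisfies $K\epsilon$-CS with some feasible flow vector, where $K\ge1$. Count the evaluation of a one-sided derivative of $f_{ij}$ or $q_{ij}$ as one operation.

(a) Both methods terminate with a feasible $x$ and a $p$ satisfying ε-CS, after $O(KN)$ price rises per node and $O(KN^2A)$ operations (Props. 3, 4, 8).

(b) For $\epsilon\le1$, this pair satisfies $0\le f(x)+q(p)\le B\epsilon$, where $B$ depends only on the problem (Prop. 5).

(c) The sweep implementation of ε-relaxation and the hybrid implementation of ASSP need $O(KN^3)$ operations. With scaling from an initial accuracy $\epsilon^0$ to $\bar\epsilon<\epsilon^0$, they need $O\big(N^3\lceil\log_2(\epsilon^0/\bar\epsilon)\rceil\big)$ operations (Props. 6, 7, 9).

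The ASSP method requires one convention: when the largest permissible price rise is infinite, a finite rise is made instead (see Section 4). By (A1), every $p^0$ has a finite $K$.

The proof in [BPT98] calls on three separate results:

- the conformal realization theorem, to bound the prices;
- the theory of the auction shortest path algorithm, to show that ASSP finds its paths;
- a convergence theorem from [BHT87], to show that the duality gap tends to zero.

Here one summation over a cut (Prop. 2) takes the place of all three. It also covers the price rises that ASSP makes at nodes of zero surplus, which the price bound proved in [BPT98] does not reach. The only outside facts we use concern convex functions of one variable.

The remaining ingredients are known, and we reprove them. The ordered node list comes from [Ber86], [BeE88], and [GoT90]; by using it from the outset we avoid separate acyclicity arguments for the two methods. The counts of flow pushes follow [BeE88] and [GoT90], and the first estimate in Prop. 5 is from [BHT87]. Proposition 2 also has relatives. A gap in the node labels identifies a cut in the gap heuristic for maximum flow [DeM89], and a large reduced cost fixes the flow of an arc in [Tar85] and [GoT90]. What we add is a form of this idea that yields the price bound for both methods and their near optimality together.

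Section 2 contains the common argument. Sections 3 and 4 apply it to the two methods.

## 2. THE ALGORITHMIC FRAMEWORK

To treat forward and backward arcs alike, we replace each arc $(i,j)$ by two opposite *edges*. The edge $e$ from $i$ to $j$ has $x_e=x_{ij}$ and $f_e=f_{ij}$. The edge $\bar e$ from $j$ to $i$ has $x_{\bar e}=-x_{ij}$ and $f_{\bar e}(y)=f_{ij}(-y)$. For any edge $e$, let $t_e$ be the price of its tail minus the price of its head, let $q_e$ be the conjugate of $f_e$, and put

$$r_e=t_e-f_e^+(x_e).$$

Then $r_{\bar e}=f_e^-(x_e)-t_e$. So, for flows of finite cost, ε-CS says that $r_e\le\epsilon$ on every edge. Also, $g_i=s_i-\sum_{e\text{ leaves }i}x_e$.

We use two standard facts [Roc70, §§23–24]. First, for $y<z$ in the domain of $f_e$,

$$f_e^-(y)\le f_e^+(y)\le f_e^-(z)\le f_e^+(z).\tag{1}$$

Second, the points $y$ of the domain with $f_e^-(y)\le t\le f_e^+(y)$ are exactly the maximizers in the definition of $q_e(t)$. By (A2), they form a nonempty compact interval $[q_e^-(t),q_e^+(t)]$, whose endpoints are nondecreasing in $t$.

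Fix $\beta\in(0,1)$; constants in $O(\cdot)$ may depend on it. An edge is *admissible* if $r_e>(1-\beta)\epsilon$. These edges form the *admissible graph*, and those leaving $i$ form the *push list* of $i$. A node is *reachable* if it is a source or lies at the end of an admissible path from a source. The *flow margin* of an admissible edge is

$$m_e=q_e^+(t_e)-x_e.$$

It is finite, and it is positive by (1), because $f_e^+(x_e)<t_e$.

A *run* starts from a pair that satisfies ε-CS and has an acyclic admissible graph. For any $p^0$, the flows $x_{ij}=q_{ij}^+(p_i^0-p_j^0)$ give such a pair, since they satisfy CS and leave no edge admissible. The run then performs operations of two kinds.

(a) A *price rise* takes a reachable node $i$ with $g_i\ge0$ and an empty push list. It increases $p_i$ by a finite amount that is at least $\beta\epsilon$ and preserves ε-CS. The amount $\beta\epsilon$ is always allowed, since the push list is empty.

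(b) A *flow push* takes a simple admissible path from a source $a$. It increases the flow of each edge of the path by the same $\delta>0$, which may exceed neither $g_a$ nor any of the flow margins. It *saturates* the edges with $m_e=\delta$.

We keep the nodes in a list $T$, initially ordered so that all admissible edges point down the list. Whenever the price of a node rises, the node moves to the top.

**Proposition 1:** Throughout a run, ε-CS holds, every sink has its initial price, and every admissible edge points down $T$. A saturated edge is inadmissible until the next price rise at its tail.

**Proof:** After a push on $e$, the flow $x_e$ has increased but is at most $q_e^+(t_e)$. By (1), $r_e$ has not increased, $r_{\bar e}\le0$, and $r_e\le0$ if $e$ was saturated. Hence a push preserves ε-CS and creates no admissible edge.

A rise at $i$ leaves $r_e\le\epsilon-\beta\epsilon$ on all edges entering $i$. So every admissible edge at $i$ now leaves $i$, which is at the top of $T$. The other edges and the order of the other nodes are unchanged.

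Finally, no operation creates a sink or changes the price of one. **Q.E.D.**

The next proposition is the key step. It concerns two flow-price pairs and involves no algorithm.

**Proposition 2:** Let $(x,p)$ satisfy ε-CS, and let $(x^0,p^0)$ satisfy $K\epsilon$-CS with $x^0$ feasible and $K\ge0$. Put $d=p-p^0$. Suppose that

$$d_i-d_j>(N-1)(K+1)\epsilon,$$

and that $d_k\le d_j$ for every sink $k$ of $x$. Then there is a node set $S$, containing $i$ but not $j$, such that:

1. $S$ contains no source.
2. $x_e=x_e^0$ on every edge that leaves or enters $S$.
3. No admissible edge enters $S$.

**Proof:** The values of $d$ divide $[d_j,d_i]$ into at most $N-1$ intervals, so one of these is longer than $(K+1)\epsilon$. Let $S$ consist of the nodes whose value is at or above its upper end. Then $S$ contains $i$, but neither $j$ nor any sink, and

$$t_e>t_e^0+(K+1)\epsilon\qquad\text{for every edge }e\text{ leaving }S.\tag{2}$$

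Each such edge has $x_e\ge x_e^0$. Otherwise (1) would give

$$t_e-\epsilon\le f_e^+(x_e)\le f_e^-(x_e^0)\le t_e^0+K\epsilon,$$

contrary to (2). Since $x^0$ is feasible and opposite edges within $S$ cancel,

$$0\le\sum_{k\in S}g_k=\sum_{e\text{ leaves }S}(x_e^0-x_e)\le0.$$

The terms of each sum have a common sign, so all of them vanish. This proves 1 and 2. If $e$ enters $S$, then $x_e=x_e^0$, and (2) applied to $\bar e$ gives

$$r_e=r_e^0+(t_e-t_e^0)<K\epsilon-(K+1)\epsilon<0.$$

This proves 3. **Q.E.D.**

From now on, $p^0$ denotes the initial price vector. We assume that it satisfies $K\epsilon$-CS with some feasible $x^0$, where $K\ge1$, and we set

$$R=1+(K+1)(N-1)/\beta.$$

**Proposition 3:** If $(x,p)$ satisfies ε-CS and $p_k=p_k^0$ at every sink $k$, then every reachable node $i$ satisfies

$$p_i-p_i^0\le(K+1)(N-1)\epsilon.\tag{3}$$

Consequently, a run makes at most $R$ price rises at each node and saturates each edge at most $R+1$ times. If prices rise only at sources, there are at most $(K+1)(N-1)/\beta$ rises per node.

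**Proof:** The surpluses sum to zero, because the problem is feasible. Since there is a source, there is therefore a sink $j$, and $d=0$ at all sinks. If (3) failed, Prop. 2 would put $i$ in a set that contains no source and that no admissible edge enters. Then $i$ would not be reachable.

In a run, (3) holds just before each rise at $i$, by Prop. 1. If $i$ is a source, it also holds just after. Each rise is at least $\beta\epsilon$, which gives the bounds on rises. The bound on saturations follows from the last assertion of Prop. 1. **Q.E.D.**

In particular, the largest rise that preserves ε-CS at a source is finite.

We count as one operation an arithmetic step, a comparison, a linked list update, or an evaluation of $f_e^\pm$ or $q_e^\pm$. This is the model of [BPT98]. The push lists and the set of sources are stored as doubly linked lists, and initialization takes $O(A)$ operations. A push takes $O(1)$ operations per edge of its path, and a rise takes one scan of the edges at its node. Proposition 3 thus gives, for any run,

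$$O(KN^2)\text{ rises, of total cost }O(KNA),\qquad\text{and}\qquad O(KNA)\text{ saturations}.\tag{4}$$

## 3. THE ε-RELAXATION METHOD

This method raises prices only at sources and pushes flow along single edges.

**Typical Iteration of the ε-Relaxation Method**

**Step 1:** Choose a source $i$. If there is none, stop.

**Step 2:** While $i$ is a source and its push list is nonempty, choose an edge $e$ of that list and push $\min\{g_i,m_e\}$ along it.

**Step 3:** If $i$ is still a source, raise $p_i$ as far as ε-CS permits.

A nonsaturating push sets $g_i$ to zero and ends the iteration.

**Proposition 4:** For any choice of nodes and edges, the method terminates in $O(KN^2A)$ operations, with a feasible $x$ and a $p$ satisfying ε-CS.

**Proof:** Number the positions of $T$ from the bottom, and let $\Phi$ be the sum of the positions of the sources. Then $0\le\Phi\le N^2$. A rise or a saturating push increases $\Phi$ by at most $N$. A nonsaturating push removes a source and creates at most one new source, lower in $T$, so it decreases $\Phi$ by at least 1.

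By (4), there are therefore $O(KN^2A)$ nonsaturating pushes. Every iteration makes a push or a rise, so the bound follows. At termination there is no source. The surpluses sum to zero, so they all vanish. **Q.E.D.**

A second use of Prop. 2 shows that the final pair is near optimal.

**Proposition 5:** Let $(x,p)$ satisfy ε-CS with $x$ feasible, and let $\xi$ be any flow vector that satisfies CS with $p$. Then

$$0\le f(x)+q(p)\le\epsilon\sum_{(i,j)\in\mathcal A}|x_{ij}-\xi_{ij}|.\tag{5}$$

For $\epsilon\le1$, the last sum is at most a constant $B$ that depends only on the problem. Hence $f(x)+q(p)\to0$ as $\epsilon\to0$, uniformly over all such pairs.

**Proof:** Represent each arc by one of its two edges, chosen so that $x_e\le\xi_e$. Feasibility gives $\sum_is_ip_i=\sum_et_ex_e$, where $e$ ranges over the chosen edges. Therefore

$$f(x)+q(p)=\sum_e\big[f_e(x_e)+q_e(t_e)-t_ex_e\big].$$

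Each bracket is nonnegative by the definition of $q_e$. It equals $t_e(\xi_e-x_e)-\big(f_e(\xi_e)-f_e(x_e)\big)$, which is at most $\epsilon(\xi_e-x_e)$ because $f_e^+(x_e)\ge t_e-\epsilon$. This proves (5).

Let $L\ge0$ bound the absolute values of those derivatives $f_{ij}^\pm(\bar x_{ij})$ that are finite, and put $M=N(L+1)$. By (A1), the pair $(\bar x,0)$ satisfies $L$-CS. For $\epsilon\le1$, the pair $(x,p)$ satisfies 1-CS and has no sinks.

We claim that $|t_e|\le M$ whenever $x_e<\xi_e$. For such an edge, (1) gives

$$f_e^+(x_e)\le t_e\le f_e^+(x_e)+1.\tag{6}$$

Suppose $|t_e|>M$. Apply Prop. 2 to the two ends of $e$, with $(\bar x,0)$, $1$, and $L$ in place of $(x^0,p^0)$, $\epsilon$, and $K$. It gives $x_e=\bar x_e$. Then (6) shows that $f_e^+(\bar x_e)$ is finite and that $|t_e|\le L+1\le M$, a contradiction.

By 1-CS, $x_e$ satisfies CS with some price difference within 1 of $t_e$. So whenever $x_{ij}\ne\xi_{ij}$, both lie in $[q_{ij}^-(-M-1),\,q_{ij}^+(M+1)]$. We may thus take

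$$B=\sum_{(i,j)\in\mathcal A}\big(q_{ij}^+(M+1)-q_{ij}^-(-M-1)\big),$$

which is finite by (A2). **Q.E.D.**

The left inequality in (5) used only feasibility, so it holds for every feasible flow and every price vector. Hence, for $\epsilon\le1$, the costs $f(x)$ and $q(p)$ are within $B\epsilon$ of the optimal costs of (P) and (D), respectively.

### Complexity Analysis

In the *sweep implementation*, a pointer moves down $T$ one node per step, and it returns to the top after passing the bottom. One iteration is performed at each source that it meets, and the method stops when no source remains. A pass from the top is a *sweep cycle*. After a price rise, the pointer normally resumes at the node that was next in line, but the proof allows it to resume anywhere.

**Proposition 6:** The sweep implementation terminates after $O(KN^2)$ sweep cycles and $O(KN^3)$ operations.

**Proof:** Consider a cycle with no price rise, so that $T$ stays fixed. When the pointer leaves a node, that node is not a source. All later pushes of the cycle take place below it, by Prop. 1. So no source remains at the end of the cycle.

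Every cycle but the last therefore contains a rise, and any $2N$ consecutive pointer steps contain a rise or the termination. By (4), there are $O(KN^2)$ cycles and $O(KN^3)$ pointer steps. Each step makes at most one nonsaturating push. The rises and saturating pushes cost $O(KNA)=O(KN^3)$. **Q.E.D.**

For *ε-scaling*, let $p^0$ satisfy $\epsilon^0$-CS with some feasible flow, and let $0<\bar\epsilon<\epsilon^0$. Phase $k=1,2,\ldots$ runs the sweep implementation with $\epsilon=2^{-k}\epsilon^0$. It starts from the current prices, with the flows reset to satisfy CS. The last phase is the first one with $\epsilon\le\bar\epsilon$.

**Proposition 7:** With ε-scaling, a feasible flow and a price vector satisfying $\bar\epsilon$-CS are obtained in $O\big(N^3\lceil\log_2(\epsilon^0/\bar\epsilon)\rceil\big)$ operations.

**Proof:** The starting prices of each phase satisfy $2\epsilon$-CS with a feasible flow. This holds by assumption in the first phase, and afterwards with the final flow of the preceding phase. Apply Prop. 6 with $K=2$ to each of the $\lceil\log_2(\epsilon^0/\bar\epsilon)\rceil$ phases. **Q.E.D.**

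## 4. THE AUCTION/SEQUENTIAL SHORTEST PATH (ASSP) METHOD

This method grows a path $P$ from a source and moves flow only when $P$ reaches a sink.

**Typical Iteration of the ASSP Method**

**Step 1:** Choose a source $a$ and set $P=(a)$. If there is none, stop.

**Step 2:** Let $i$ be the last node of $P$. Go to Step 3 if its push list is empty, and to Step 4 otherwise.

**Step 3 (Contraction):** Raise $p_i$ as far as ε-CS permits. If $i\ne a$, delete $i$ and the last edge from $P$. Return to Step 2.

**Step 4 (Extension):** Append to $P$ an edge of the push list of $i$. Go to Step 5 if its head $b$ is a sink, and to Step 2 otherwise.

**Step 5 (Augmentation):** Push along $P$ the smallest of $g_a$, $-g_b$, and the flow margins of its edges.

In Step 3, ε-CS may impose no limit. This happens, for example, at a node of zero surplus whose only arc is incoming and has flow at its lower bound. The rule in [BPT98] then specifies no finite price, and we allow any finite rise of at least $\beta\epsilon$.

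**Proposition 8:** The ASSP method terminates after $O(KNA)$ augmentations and $O(KN^2A)$ operations, with a feasible $x$ and a $p$ satisfying ε-CS.

**Proof:** By induction, at Step 2 the path $P$ is admissible and contains no sink. Indeed, an admissible path points down $T$ and is therefore simple. A rise at its last node thus affects only its last edge, which is deleted, and an extension returns to Step 2 only if it adds no sink. Hence Steps 3 and 5 are operations of Section 2, and (4) applies.

An augmentation either saturates an edge or brings the surplus of $a$ or $b$ to zero. The latter happens at most $N$ times, since a zero surplus never changes in this method. So there are $O(KNA)$ augmentations.

Each extension adds an edge that is later deleted in a contraction, is used in an augmentation, or is still on $P$. Since $P$ has fewer than $N$ edges, there are $O(KN^2A)$ extensions, and the augmentations cost $O(KN^2A)$ in total. The method therefore terminates, and $x$ is feasible as in Prop. 4. **Q.E.D.**

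Proposition 5 applies to the final pair without change.

### Complexity Analysis

The *hybrid implementation* of [BPT98] is the sweep implementation with extra work at each source $a$ met by the pointer. For a fixed constant $C$, it first performs at most $C$ contractions and extensions of paths from $a$, together with any augmentations that they trigger. It may then push flow along the unfinished path. Finally, if $a$ is still a source, it performs an ε-relaxation iteration at $a$.

**Proposition 9:** The bounds of Props. 6 and 7 hold for the hybrid implementation.

**Proof:** All its rises and pushes are operations of Section 2, so Prop. 1 and (4) apply. A pointer step at $a$ with no price rise sends flow only to nodes below $a$, and it leaves $g_a\le0$. The counts of cycles and pointer steps in Prop. 6 used nothing more. Apart from price rises, whose cost is included in (4), the extra work is $O(C)$ per pointer step. The proof of Prop. 7 is unchanged. **Q.E.D.**
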